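# A Quadratic Threshold for Exact Synthesis by Occam Solvers in Nested Conditional Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\alpha,\beta)$-Occam solver answers $n$ examples with a program of size $O(\mathrm{opt}^{\alpha}n^{\beta})$, where $\mathrm{opt}$ is the size of the smallest consistent program. Ji, Xia, Xiong and Hu brought this notion to programming by example, where smaller exponents give better guarantees of approximate correctness. We show that small exponents obstruct *exact* correctness. We work in conditional linear integer arithmetic with a fixed finite input range and binary constants, and we let the examples be chosen as helpfully as possible. For $\alpha<2$, every $(\alpha,0)$-Occam solver needs $2^{s^{2/\alpha-1-o(1)}}$ examples on some target of size at most $s$. In particular, a solver that returns a smallest program needs $2^{s^{1-o(1)}}$. For $\beta>0$, every $(\alpha,\beta)$-Occam solver needs $s^{\max\{1,(2-\alpha)/(2\beta)\}-o(1)}$ examples. These bounds are unconditional. They hold for the flat programs of Ji et al. and for nested programs, in which conditionals may occur inside expressions. For nested programs we match the exponents with a computationally inefficient solver, so $O(s)$ well-chosen examples can suffice if and only if $\alpha/(1-\beta)\ge 2$. For flat programs we place the threshold between 2 and 4.

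## 1 Introduction

A programming-by-example (PBE) solver is useful only if its output is also right on inputs it has not seen. The usual way to encourage this is to prefer small programs. Ji et al. [2021] turned this preference into a guarantee by means of Occam learning [Blumer et al. 1987]. Their $(\alpha,\beta)$-Occam solvers may exceed the optimal size, but only within the bound $O(\mathrm{opt}^\alpha n^\beta)$. Such a solver reaches any fixed accuracy on a target of size $s$ from $O(s^{\alpha/(1-\beta)})$ random examples. For their solver *PolyGen* on conditional linear integer arithmetic (CLIA), they state an exponent slightly above 16.

In this theory the ideal exponents are $(1,0)$, and anything larger is a concession to running time. It is therefore natural to try to lower them. However, the guarantee concerns approximate correctness, while the experiments of Ji et al. count the examples needed to obtain a *completely correct* program. How far can the exponents be lowered before this second quantity suffers?

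In this paper we answer the question for the most favorable source of examples: a teacher who knows both the target and the solver. A lower bound in this model holds however the examples are generated. The table gives the worst-case number of examples, over targets of size at most $s$, for the best $(\alpha,\beta)$-Occam solver on nested CLIA with a fixed finite input range and binary constants.

| Exponents | Necessary | Sufficient |
|---|---|---|
| $\beta=0$, $\alpha<2$ | $2^{s^{2/\alpha-1-o(1)}}$ | $2^{O(s^{2/\alpha-1}\log s)}$ |
| $\beta>0$, $\alpha+2\beta<2$ | $s^{(2-\alpha)/(2\beta)-o(1)}$ | $O(s^{(2-\alpha)/(2\beta)})$ |
| $\alpha+2\beta\ge2$ | $s^{1-o(1)}$ | $O(s)$ |

The cost grows as the exponents shrink. At $(1,0)$ it is $2^{s^{1-o(1)}}$, although there are at most $2^s$ programs of size at most $s$ to rule out. The last row is the region $\alpha/(1-\beta)\ge2$. Thus the exponent in the sample bound of Ji et al. can be lowered to 2, and no further, if exact synthesis is to remain possible from linearly many examples.

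The targets behind the first two rows merely test a system of linear equations. A solver that returns the affine hull of the positive examples finds such a target in polynomial time, after at most $d+1$ counterexamples from any verifier, where $d\le s$ is the number of inputs. The difficulty comes from the size guarantee itself.

The lower bounds also hold for the flat programs on which *PolyGen* is implemented. There our result is not tight: we prove that $\alpha/(1-\beta)\ge2$ is necessary for $O(s)$ examples and that $\alpha/(1-\beta)\ge4$ is sufficient. All our upper bounds concern the number of examples only, and the solver that attains them uses exhaustive search.

Our contributions are the following.

- We construct targets of size about $s$ on which any $2^{s^\theta}$ examples are consistent with a program of size about $s^{(1+\theta)/2}$, for each $0<\theta<1$ (Section 5).
- We show that this trade-off is optimal for nested programs, using a near-linear-size vote among integer-valued programs that needs no sharing of subexpressions (Section 6).
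- We give an Occam solver that can be taught the target with $3s$ further examples once its size budget reaches $3s$ (Section 7).

## 2 Related Work

**Generalizability of PBE Solvers.** Ji et al. [2021] and Wang et al. [2021] bound the number of random examples needed for small error. Jha and Seshia [2017] relate oracle-guided synthesis to the teaching dimension of Goldman and Kearns [1995]. Padhi et al. [2019] show that more expressive grammars require more examples. The last two results describe the program space, whereas we fix the space and vary the solver's size guarantee. Teaching a learner that prefers simple hypotheses is studied by Balbach [2008] and Gao et al. [2017]. To our knowledge, the dependence of exact synthesis on the Occam exponents has not been determined before.

**Certificates and Anti-Checkers.** The closest earlier work concerns sets of examples that refute all small programs. Such certificates characterize learnability with membership and equivalence queries [Hegedűs 1995; Hellerstein et al. 1996]. Hellerstein and Raghavan [2005] show that query learning of DNF needs hypotheses polynomially larger than the target.

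Lipton and Young [1994, Theorem 6] prove that a Boolean function of $m$ bits with circuit complexity $s$ has a small *anti-checker* against circuits of size $\Omega(s/m)$. Their proof takes a majority of sampled circuits, following Adleman [1978]. Bshouty et al. [1996] use similar majorities in exact learning. Section 6 follows this argument. What we add is the dependence on the number of examples and a voting program for integer outputs without sharing. Section 5 shows that for CLIA the loss of a factor $m$ is essentially unavoidable, and determines how slowly it disappears as examples are added.

**Choosing Hypotheses.** The lower bounds of Angluin [1990] for equivalence queries rely on adversarial counterexamples. With random or otherwise symmetric counterexamples, a well-chosen consistent hypothesis makes fast progress [Angluin and Dohrn 2017; Braverman et al. 2026]. The rule in Section 7 is a simple relative of these methods and of the halving algorithm [Littlestone 1988].

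**Other Tools.** Checking a random sum of equations is due to Freivalds [1977]. We combine it with the standard distance bound for multivariate polynomials. Path counting in the butterfly network is also standard [Leighton 1992]. The affine-hull solver is an instance of the closure algorithm [Helmbold et al. 1990].

## 3 Motivating Example and Approach Overview

This section is informal. Consider the target

$$\texttt{if } (y_1=x_1+x_2)\texttt{ and }(y_2=x_2+x_3)\texttt{ and }(y_3=x_1+x_3)\texttt{ then }1\texttt{ else }0 .$$

Adding the first two equations gives the shorter test $y_1+y_2=x_1+2x_2+x_3$, which accepts every positive example. One negative example can refute this test. But every subset of the equations gives such a test, and a negative example refutes at most half of the subsets.

### 3.1 Why Small Programs Mislead

Now let the target test $y=Ax$ for a $w\times w$ matrix $A$ of zeros and ones. By counting, most such targets need size about $w^2$. Replace the $w$ equations by $t$ random subset sums. The resulting *fingerprint* has size about $tw$, and it errs on any given input with probability at most $2^{-t}$. Hence any set of fewer than $2^t$ examples is consistent with some fingerprint.

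On such a set, an $(\alpha,0)$-Occam solver must return a program of size at most about $(tw)^\alpha$. If $\alpha<2$ and $t$ is a small power of $w$, no correct program is that small.

### 3.2 Our Approach

With $s\approx w^2$, this example gives a bound of about $2^{s^{1/\alpha-1/2}}$. The true exponent is twice as large. The loss arises because repeating the test enlarges the fingerprint without enlarging the target. In Section 5 the entries of $A$ become polynomials with $t$ coefficients each. The target then holds $w^2t$ bits, while the fingerprint still has size about $wt$ and error $2^{-t}$.

For the upper bound, the teacher works in two phases. The first phase refutes all small programs, which raises the solver's budget. If no input refuted a noticeable fraction of the surviving small programs, a vote among them would compute the target with a program smaller than the optimum. In the second phase the target fits in the budget, and each new example removes a constant fraction of the remaining weight of programs.

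## 4 Occam Learning and Exact Synthesis

### 4.1 Preliminaries: Conditional Linear Integer Arithmetic

Fix a finite set $R\subset\mathbb Z$ containing 0 and 1. For each $d\ge1$ there is a domain with input space $R^d$ and the grammar

$$
\begin{aligned}
e&::=0\mid 1\mid x_1\mid\dots\mid x_d\mid e+e\mid e-e\mid 2\cdot e\mid \texttt{if }c\texttt{ then }e\texttt{ else }e,\\
c&::=e<e\mid e\le e\mid e=e\mid c\texttt{ and }c\mid c\texttt{ or }c\mid\texttt{not }c .
\end{aligned}
$$

A *nested* program is any expression $e$. A program is *flat* if no `if` occurs below an arithmetic operator or a comparison. We write $\mathcal F_{\rm nest}$ and $\mathcal F_{\rm flat}$ for the two families of domains.

The flat family is that of Ji et al. [2021, Section 8], with a specific notation for constants. The doubling operator lets constants be written in binary. By Horner's rule, multiplying an expression by an $\ell$-bit integer multiplies its length by $O(\ell)$.

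Throughout, $\log$ has base 2, and hidden constants may depend on $R$, $\alpha$ and $\beta$.

**Definition 4.1 (Size).** Let $\lambda=\lceil\log(d+12)\rceil$, the number of bits needed to name a grammar rule. A program $p$ with $|p|$ syntax nodes has $\mathrm{size}(p)=\lambda|p|$. For a function $f:R^d\to\mathbb Z$, $\mathrm{size}(f)$ is the least size of a program computing $f$ in the family under discussion.

In particular, every size is at least $\lambda\ge4$.

**Lemma 4.2.** *In every domain, $\sum_p2^{-\mathrm{size}(p)}\le1$. Hence at most $2^\sigma$ programs have size at most $\sigma$.*

All proofs are in Appendix A.

### 4.2 Occam Solvers and Exact Example Complexity

A *task for $f$* is a nonempty set $T$ of examples $(x,f(x))$. Let $\mathrm{opt}(T)$ be the least size of a program consistent with $T$. A *solver* maps each task to a consistent program, possibly at random.

**Definition 4.3 (Occam Solver [Ji et al. 2021]).** Let $\alpha\ge1$ and $0\le\beta<1$. A solver $\mathcal S$ is $(\alpha,\beta)$-Occam on a family if there are $c_0,\gamma>0$ such that, for every task $T$ in every domain of the family and every $\epsilon\in(0,1/2)$,

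$$\Pr\left[\mathrm{size}(\mathcal S(T))>c_0\,\mathrm{opt}(T)^\alpha\,|T|^\beta\ln^\gamma(1/\epsilon)\right]\le\epsilon .$$

Ji et al. require this inequality with the size of any program generating $T$ in place of $\mathrm{opt}(T)$. The smallest such program gives the strongest requirement, so the two forms are equivalent.

**Definition 4.4 (Exact Example Complexity).** Let $\mathrm{ex}_{\mathcal S}(f)$ be the least $|T|$ over tasks $T$ for $f$ such that $\mathcal S(T)$ computes $f$ on all of $R^d$ with probability greater than $1/2$. Let $\mathrm{Ex}_{\mathcal S}(s)$ be the maximum of $\mathrm{ex}_{\mathcal S}(f)$ over all domains and all $f$ with $\mathrm{size}(f)\le s$.

### 4.3 Main Results

Put $\kappa=1$ if $\alpha+2\beta\ge2$. Put $\kappa=(2-\alpha)/(2\beta)$ if $\alpha+2\beta<2$ and $\beta>0$.

**Theorem 4.5 (Lower Bounds).** *Let $\mathcal S$ be an $(\alpha,\beta)$-Occam solver on $\mathcal F_{\rm flat}$ or on $\mathcal F_{\rm nest}$.*

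1. *If $\beta=0$ and $\alpha<2$, then for every $0<\theta<2/\alpha-1$ we have $\mathrm{Ex}_{\mathcal S}(s)\ge2^{s^\theta}$ for all large $s$.*
2. *Otherwise, for every $\kappa'<\kappa$ we have $\mathrm{Ex}_{\mathcal S}(s)\ge s^{\kappa'}$ for all large $s$.*

**Theorem 4.6 (Upper Bounds).** *For all $\alpha\ge1$ and $0\le\beta<1$ there is a deterministic $(\alpha,\beta)$-Occam solver $\mathcal S$ on $\mathcal F_{\rm nest}$ such that:*

1. *if $\beta=0$ and $\alpha<2$, then $\mathrm{Ex}_{\mathcal S}(s)\le2^{O(s^{2/\alpha-1}\log s)}$;*
2. *otherwise, $\mathrm{Ex}_{\mathcal S}(s)=O(s^\kappa)$.*

*If $\alpha+4\beta\ge4$, there is also a deterministic $(\alpha,\beta)$-Occam solver on $\mathcal F_{\rm flat}$ with $\mathrm{Ex}_{\mathcal S}(s)=O(s)$.*

**Corollary 4.7.** *On $\mathcal F_{\rm nest}$, an $(\alpha,\beta)$-Occam solver with $\mathrm{Ex}_{\mathcal S}(s)=O(s)$ exists if and only if $\alpha/(1-\beta)\ge2$. An $(\alpha,0)$-Occam solver with polynomial $\mathrm{Ex}_{\mathcal S}$ exists on $\mathcal F_{\rm nest}$ if and only if $\alpha\ge2$.*

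A solver that always returns a smallest consistent program is $(1,0)$-Occam, so it needs $2^{s^{1-o(1)}}$ examples on either family. The guarantee of *PolyGen* has the form "$(\alpha,\beta)$-Occam for one fixed $\alpha$ and every $\beta>0$". By Theorem 4.5(2), any solver with such a guarantee and $\alpha<2$ needs superpolynomially many examples.

## 5 Hard Targets

### 5.1 Overview

The input describes two vectors $X,Y$ of polynomials by their values on a grid, and the target checks that $Y=AX$. A false polynomial identity fails at many grid points, so one random equation per grid point detects it with overwhelming probability. We use several formal variables so that the degrees, and with them the bit lengths of the values, stay small.

### 5.2 Construction

Fix integers $a\ge1$ and $h,w\ge2$, and put

$$t=h^a,\qquad G=\{0,\dots,4h-1\}^a,\qquad b=\lceil ah\log(4h)\rceil .$$

The *degree* of a polynomial in $a$ variables means its largest degree in a single variable.

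There are $d=2w|G|b$ inputs, divided into groups of $b$. A group $(u_0,\dots,u_{b-1})$ represents the integer $\sum_i2^iu_i$. We name these integers $X_j(z)$ and $Y_j(z)$, for $j\in[w]$ and $z\in G$. Thus an input specifies $2w$ integer tables on $G$.

Let $A$ be a $w\times w$ matrix of polynomials of degree less than $h$ with coefficients in $\{0,1\}$. There are $2^{w^2t}$ such matrices. The target $f_A$ returns 1 if all the following linear equations hold, and 0 otherwise.

- **Degree checks.** For every table $F\in\{X_1,\dots,X_w,Y_1,\dots,Y_w\}$, every standard basis vector $\mathbf e$, and every $z\in G$ with $z+2h\mathbf e\in G$:
$$\sum_{i=0}^{2h}(-1)^i\binom{2h}{i}F(z+i\mathbf e)=0 .$$
- **Matrix checks.** For every $i\in[w]$ and $z\in G$:
$$Y_i(z)=\sum_{j}A_{ij}(z)X_j(z).$$

Given subsets $r=(r_z)_{z\in G}$ of $[w]$, the *fingerprint* $q_{A,r}$ keeps the degree checks. It replaces the matrix checks by one equation for each $z\in G$:

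$$\sum_{i\in r_z}Y_i(z)=\sum_j\Big(\sum_{i\in r_z}A_{ij}(z)\Big)X_j(z).$$

Each parenthesized sum is written in the program as a single constant.

### 5.3 Properties of the Targets

Below, $O_a$ hides a factor that depends on $a$.

**Lemma 5.1.** *Every $f_A$ has a flat program of size $O_a(w^2t\,h^4\log(wh))$. For at least half of the matrices $A$, every nested program for $f_A$ has size at least $w^2t$.*

**Lemma 5.2.** *Every $q_{A,r}$ has a flat program of size $O_a(wt\,h^4\log^2(wh))$. Every task for $f_A$ with fewer than $2^t$ examples is consistent with some $q_{A,r}$.*

For large $a$, the factor $h^4=t^{4/a}$ is negligible. This gives the central construction.

**Theorem 5.3.** *Let $0<\theta<1$ and $\eta>0$. For all large $s$ there is a function $f$, the indicator of a system of linear equations in at most $s^{(1+\theta)/2}$ inputs, such that in both families:*

1. *$s^{1-\eta}\le\mathrm{size}(f)\le s$;*
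2. *every task $T$ for $f$ with $|T|\le2^{s^\theta}$ has $\mathrm{opt}(T)\le s^{(1+\theta)/2+\eta}$.*

Theorem 4.5 follows from this and a counting argument. In counterexample-guided synthesis the solver is called many times, so a randomized solver has many chances to exceed its usual size. The next corollary accounts for this.

**Corollary 5.4.** *Let $\mathcal S$ be $(\alpha,\beta)$-Occam on either family, with $\alpha<2$ and with $\gamma$ as in Definition 4.3. If $\beta>0$, let $N=s^{\kappa'}$ with $0<\kappa'<(2-\alpha)/(2\beta)$. If $\beta=0$, let $N=2^{s^\theta}$ with $0<\theta<(2-\alpha)/(\alpha+2\gamma)$.*

*For all large $s$, some target of size at most $s$ has the following property. Suppose $\mathcal S$ is called at most $N$ times, with fresh random bits, on adaptively chosen tasks for this target with at most $N$ examples each. With probability at least $3/4$, no call returns a correct program. For deterministic $\mathcal S$, one may replace $\gamma$ by 0.*

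## 6 Certificates

### 6.1 Overview

A task $T$ for $f$ certifies that $\mathrm{size}(f)\ge\mathrm{opt}(T)$. We build tasks with large $\mathrm{opt}(T)$ greedily, as outlined in Section 3.2. The quality of the result depends on the cost of a vote among programs.

For Boolean outputs, a nested program can simply add the votes. For integer outputs, it has to find a voter that is right. Comparing all pairs of voters takes quadratic size, because the grammar cannot name a value and reuse it. We compare only neighbors in a butterfly network.

### 6.2 Voting without Sharing

Let $D=2^L$. Arrange $D(L+1)$ programs $p_{z,j}$ in rows $z\in\{0,1\}^L$ and columns $j\in\{0,\dots,L\}$. A *link of layer $j$* joins $p_{z,j-1}$ to $p_{z',j}$ whenever $z$ and $z'$ agree outside coordinate $j$. Each program lies on at most four links. On a given input, a link is *broken* if its two programs return different values.

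A *block of order $\ell$* is a set $J$ of $2^\ell$ rows that agree in coordinates $\ell+1,\dots,L$. Its links are those of layers $1,\dots,\ell$ between its rows, $2^{\ell+1}$ in each layer. The expression

$$E_J=\sum_{\text{links }(p,p')\text{ of }J}\big(\texttt{if }p=p'\texttt{ then }0\texttt{ else }1\big)$$

counts its broken links. For $\ell\ge1$, coordinate $\ell$ splits $J$ into blocks $J_0,J_1$ of order $\ell-1$. Define

$$\mathrm{Vote}_{\{z\}}=p_{z,0},\qquad \mathrm{Vote}_J=\texttt{if }E_{J_0}\le E_{J_1}\texttt{ then }\mathrm{Vote}_{J_0}\texttt{ else }\mathrm{Vote}_{J_1}.$$

**Lemma 6.1.** *If every $p_{z,j}$ has size at most $\sigma$, then $\mathrm{Vote}_{\{0,1\}^L}$ has size $O(\sigma D(L+1)^2)$. It returns $v$ on every input on which all but at most $D/8$ of the programs return $v$.*

### 6.3 Properties of the Certificates

**Theorem 6.2.** *There is a constant $c\in(0,1]$ with the following property on $\mathcal F_{\rm nest}$. For every $f$ of size $s$ and every real $k\ge1/4$, there is a task $T$ for $f$ with*

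$$|T|=O\big(s+s^k\sqrt{ks}\,\log s\big)\qquad\text{and}\qquad\mathrm{opt}(T)\ge c\min\{s,\sqrt{ks}\}.$$

With $k=1/4$, this says that $O(s)$ examples certify size $\Omega(\sqrt s)$. With $k$ of order $s^\theta/\log s$, it says that $2^{s^\theta}$ examples certify size $s^{(1+\theta)/2-o(1)}$. So the exponent in Theorem 5.3 is optimal for nested programs.

A flat program cannot use the sums $E_J$. A more expensive vote gives the following.

**Theorem 6.3.** *There is a constant $c\in(0,1]$ such that, on $\mathcal F_{\rm flat}$, every $f$ of size $s$ has a task $T$ with $|T|=O(s)$ and $\mathrm{opt}(T)\ge c\,s^{1/4}$.*

## 7 Solver

### 7.1 Algorithm

A larger budget helps only if the solver uses it. Our solver returns the program within its budget that agrees most with the other candidates. It is defined in the same way on both families, and it depends only on the set of examples.

> **Algorithm 1.** The solver $\mathcal S_{\rm cen}$, with parameters $\alpha$, $\beta$ and a constant $K\ge1$.
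>
> **Input:** a task $T$.
>
> 1. Compute the budget $B(T)=K\,\mathrm{opt}(T)^\alpha|T|^\beta$.
> 2. Let $V$ be the set of programs consistent with $T$ that have size at most $B(T)$.
> 3. Give each program $p$ the weight $4^{-\mathrm{size}(p)}$. Let $W(x,v)$ be the total weight of the programs in $V$ that return $v$ on $x$.
> 4. Return a program $p\in V$ maximizing $\sum_{x\in R^d}W(x,p(x))$, breaking ties in a fixed order.

### 7.2 Properties of $\mathcal S_{\rm cen}$

By construction, $\mathcal S_{\rm cen}$ is a deterministic $(\alpha,\beta)$-Occam solver.

**Lemma 7.1.** *Let $f$ have size $s$, and let $T_0$ be a task for $f$ with $B(T_0)\ge3s$. Then $T_0$ can be extended by at most $3s$ examples of $f$ to a task on which $\mathcal S_{\rm cen}$ returns a program computing $f$.*

Theorem 4.6 follows by taking $T_0$ to be a certificate from Section 6, padded with further examples when $\beta>0$.

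## 8 Conclusion

For exact synthesis, the slack in the definition of an Occam solver is necessary even with unlimited running time. On nested CLIA with a fixed finite input range, linearly many well-chosen examples can suffice exactly when $\alpha/(1-\beta)\ge2$, and we determined the cost below this threshold up to $o(1)$ in the exponent of $s$. The same lower bounds hold for flat programs. Their exact threshold, which lies in $[2,4]$, remains open.

## A Appendix: Proofs

### A.1 Lower Bounds

**Proof of Lemma 4.2.** List the rules of $p$ in prefix order, using $\lambda$ bits for each. Every rule has a fixed arity, so this code is prefix-free, and the codeword of $p$ has length $\mathrm{size}(p)$. Apply Kraft's inequality. ∎

**Proof of Lemma 5.1.** We have $|G|=4^at$, $b=O_a(h^2)$ and $\lambda=O_a(\log(wh))$. On $G$,

$$0\le A_{ij}(z)\le h^a(4h)^{a(h-1)}<2^b .$$

By Horner's rule, each $X_j(z)$ and $Y_j(z)$ is an expression with $O(b)$ nodes. There are $O_a(wt)$ degree checks. Each has $2h+1$ coefficients of $O(h)$ bits, and hence $O(h^2b)$ nodes. There are $w|G|$ matrix checks, each with $O(wb^2)$ nodes. The total is $O_a(w^2th^4)$ nodes, which proves the upper bound.

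For the lower bound, suppose $A_{ij}\ne A'_{ij}$. Consider the input in which $X_j$ is constantly 1, all other $X$-tables are 0, and $Y_{i'}(z)=A_{i'j}(z)$ for all $i'$ and $z$. All these values lie in $[0,2^b)$, so the input can be chosen in $\{0,1\}^d$.

Its tables are polynomials of degree less than $h$, so their differences of order $2h$ vanish. It therefore passes all checks of $f_A$. It fails a matrix check of $f_{A'}$, because $A_{ij}-A'_{ij}$ does not vanish on all of $G$.

Thus the $2^{w^2t}$ functions $f_A$ are distinct. By Lemma 4.2, at most $2^{w^2t-1}$ programs have size less than $w^2t$. ∎

**Proof of Lemma 5.2.** The degree checks have $O_a(wth^4)$ nodes in total. Each of the $|G|$ new equations has coefficients below $w2^b$, and hence $O(wb(b+\log w))$ nodes. Multiplying by $\lambda$ gives the size bound.

Choose the sets $r_z$ independently and uniformly. We claim that $\Pr[q_{A,r}(x)\ne f_A(x)]\le2^{-t}$ for every input $x$. A union bound over the examples then proves the lemma.

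The two functions agree if $f_A(x)=1$ or if a degree check fails. So assume that all degree checks hold and that a matrix check fails in row $i$.

Identify each table with its unique interpolating polynomial over $\mathbb Q$ of degree less than $4h$. The degree checks say that its restriction to every axis-parallel grid line has degree less than $2h$. For $n\ge2h$, the coefficient of the $n$-th power of any one variable is therefore a polynomial in the other variables that vanishes on their grid. It has degree less than $4h$, so it is zero. Hence every table has degree less than $2h$.

It follows that $P=Y_i-\sum_jA_{ij}X_j$ is a nonzero polynomial of degree less than $3h$. Such a polynomial is nonzero at no fewer than $h^a=t$ points of $G$. Indeed, by induction on $a$, its leading coefficient in the last variable is nonzero at no fewer than $h^{a-1}$ points. On the line through each of them, $P$ is nonzero at more than $h$ of the $4h$ grid points.

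Fix a point $z$ with $P(z)\ne0$, and fix $r_z\setminus\{i\}$. Adding $i$ to $r_z$ changes the difference between the two sides of the equation at $z$ by $P(z)$. So this equation holds with probability at most $1/2$. These events are independent for different $z$, which proves the claim. ∎

**Proof of Theorem 5.3.** Choose a constant $a$ with $6/a<\min\{\eta,1-\theta\}$. Put

$$h=\lceil s^{\theta/a}\rceil+1,\qquad w=\lfloor s^{(1-\theta)/2-3/a}\rfloor .$$

Then $s^\theta<t=O_a(s^\theta)$, $h^4=O(s^{4/a})$ and $w^2t=\Theta_a(s^{1-6/a})$. Let $f=f_A$ for a matrix satisfying the lower bound of Lemma 5.1. In both families, for large $s$,

$$s^{1-\eta}\le w^2t\le\mathrm{size}(f)\le O_a(s^{1-2/a}\log s)\le s .$$

The number of inputs is $O_a(wth^2)=O_a(s^{(1+\theta)/2-1/a})$. Finally, $2^{s^\theta}<2^t$, so Lemma 5.2 gives $\mathrm{opt}(T)=O_a(s^{(1+\theta)/2+1/a}\log^2s)$. This is at most $s^{(1+\theta)/2+\eta}$ for large $s$. ∎

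**Proof of Theorem 4.5.** Take $f$ from Theorem 5.3 and let $N\le2^{s^\theta}$. Suppose that

$$c_0\,s^{\alpha((1+\theta)/2+\eta)}\,N^\beta\ln^\gamma(1/\epsilon)<s^{1-\eta}.\tag{1}$$

Let $T$ be any task for $f$ with at most $N$ examples. By Definition 4.3, with probability at least $1-\epsilon$ the program $\mathcal S(T)$ is smaller than $\mathrm{size}(f)$, and is therefore incorrect. We take $\epsilon=1/4$.

For part (1), let $N=2^{s^\theta}$. The assumption on $\theta$ says that $\alpha(1+\theta)/2<1$, and it implies $\theta<1$. So (1) holds for small $\eta$ and large $s$.

For part (2) with $\kappa>1$, let $N=s^{\kappa'}$. Then $\alpha/2+\beta\kappa'<1$. So (1) holds for small positive $\theta,\eta$ and large $s$, and also $N\le2^{s^\theta}$.

For part (2) with $\kappa=1$, we prove a bound for every solver. Let $d=\lfloor\log s-2\log\log s\rfloor$. Complete decision trees with tests $x_i=0$ and leaves in $\{0,1\}$ compute $2^{2^d}$ distinct functions. Each has flat size $O(2^d\log d)\le s$.

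A task leads to at most one of these functions with probability greater than $1/2$. There are at most $(2|R|^d+1)^n$ tasks with at most $n$ examples and outputs in $\{0,1\}$. Hence $\mathrm{Ex}_{\mathcal S}(s)=\Omega(2^d/d)=\Omega(s/\log^3s)$. ∎

**Proof of Corollary 5.4.** Apply (1) with $\epsilon=1/(4N)$. If $\beta>0$, the factor $\ln^\gamma(4N)$ is polylogarithmic in $s$, and (1) holds as before. If $\beta=0$, this factor is $O(s^{\gamma\theta})$. The assumption on $\theta$ says that $\alpha(1+\theta)/2+\gamma\theta<1$, so (1) holds for small $\eta$ and large $s$.

Conditioned on the past, each call is correct with probability at most $1/(4N)$. A union bound over the calls finishes the proof. A deterministic solver never exceeds the size bound for $\epsilon=1/4$, so in that case the logarithmic factor is a constant. ∎

### A.2 Upper Bounds

**Proof of Lemma 6.1.** The blocks of order $\ell$ have $2\ell D$ links in total. Each $E_J$ with $J$ of order less than $L$ occurs once in the program. So the program consists of at most $DL^2$ link tests of size $O(\sigma)$, $D$ leaf programs, and $O(D)$ further nodes.

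Fix an input on which at most $D/8$ programs differ from $v$. For a block $J$, let $\delta(J)$ be the fraction of rows $z\in J$ with $p_{z,0}\ne v$.

*Claim: if $\delta(J)\le1/2$, then $\delta(J)\le E_J/(2|J|)$.*

Let $J$ have order $\ell$, and choose $z,z'\in J$ independently and uniformly. Given $z'$, the probability that $p_{z,0}\ne p_{z',\ell}$ equals $\delta(J)$ if $p_{z',\ell}=v$. Otherwise it is at least $1-\delta(J)\ge\delta(J)$.

Now consider the path from $p_{z,0}$ to $p_{z',\ell}$ whose row in column $j$ is $(z'_1,\dots,z'_j,z_{j+1},\dots,z_L)$. Its link in layer $j$ corresponds bijectively to the $\ell+1$ independent bits $z'_1,\dots,z'_j,z_j,\dots,z_\ell$. This link is therefore uniform among the $2|J|$ links of $J$ in that layer. So the path contains a broken link with probability at most $E_J/(2|J|)$. It must contain one whenever its endpoints differ, which proves the claim.

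We show that every block visited by the program satisfies

$$E_J\le|J|/2\qquad\text{and}\qquad\delta(J)\le1/4 .$$

Initially, every broken link touches a program that differs from $v$. So $E_J\le4\cdot D/8$ and $\delta(J)\le1/8$.

Suppose the program moves from $J$ to its half $J'$. The two halves have disjoint sets of links, both contained in that of $J$. Hence $E_{J'}\le E_J/2\le|J'|/2$. Also $\delta(J')\le2\delta(J)\le1/2$, so the claim gives $\delta(J')\le1/4$.

The last block is a single row $z$ with $\delta(\{z\})\le1/4$. Thus $p_{z,0}=v$. ∎

**Proof of Theorems 6.2 and 6.3.** The two proofs share their first two steps. Let $\sigma>0$ be the size to be certified and let $\varphi\in(0,1)$. Both are chosen below. We start from one arbitrary example, so that the task is nonempty.

*Step 1: relevant variables.* Call $x_i$ relevant if $f$ differs on two inputs that differ only in coordinate $i$. Let there be $m$ relevant variables, and add one such pair of examples for each. Every consistent program now mentions all of them, so $m\lambda\le\mathrm{opt}(T)\le s$. If $m\lambda>\sigma$, we are done. Assume from now on that $m\lambda\le\sigma$.

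Let $U$ be the set of inputs whose irrelevant coordinates are 0, so $|U|=|R|^m$. A program that is correct on $U$ becomes correct everywhere when its irrelevant variables are replaced by 0, and its size does not change. Hence every program that is correct on $U$ has size at least $s$.

*Step 2: greedy refutation.* We shall prove the following statement.

> (∗) For every nonempty set $V$ of programs of size at most $\sigma$, there is an $x\in U$ on which more than a $\varphi$ fraction of $V$ differs from $f$.

Apply (∗) repeatedly to the set of programs of size at most $\sigma$ that are still consistent, each time adding $(x,f(x))$ to the task. This set starts with at most $2^\sigma$ members. It is empty after at most $\lceil\sigma/\varphi\rceil$ steps, since $2^\sigma e^{-\sigma}<1$. We obtain a task with

$$\mathrm{opt}(T)>\sigma\qquad\text{and}\qquad|T|=O(s+\sigma/\varphi).\tag{2}$$

To prove (∗), suppose that $V$ violates it. Then a uniformly random member of $V$ errs on each $x\in U$ with probability at most $\varphi$. We build a program of size less than $s$ that is correct on $U$, contradicting Step 1.

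*Step 3 for nested programs.* Let $\sigma=c\min\{s,\sqrt{ks}\}$. Let $D=2^L$ be the least power of two with $D\ge8$ and $s^{kD/8}>|R|^m$, and put

$$\varphi=\frac{s^{-k}}{24(L+1)} .$$

Then $D=O(1+m/(k\log s))$. Since $k\log s\ge1/2$, we have $L+1=O(\log(m+2))$. This is $O(\lambda)$ because $m\le d$, and it is $O(\log s)$ because $m\le s$.

Draw $D(L+1)$ programs independently from $V$. For a fixed $x\in U$, the probability that at least $D/8$ of them err is at most

$$\binom{D(L+1)}{D/8}\varphi^{D/8}\le\big(8e(L+1)\varphi\big)^{D/8}\le s^{-kD/8}<|U|^{-1}.$$

So for some draw, fewer than $D/8$ programs err on each $x\in U$. Lemma 6.1 gives a program of size $O(\sigma D(L+1)^2)$ that is correct on $U$.

If $m\le k\log s$, then $D=O(1)$, and this size is $O(\sigma)=O(cs)$. Otherwise it is

$$O\Big(\sigma\cdot\frac{m}{k\log s}\cdot\lambda\log s\Big)=O(\sigma^2/k)=O(c^2s).$$

The hidden constants depend only on $R$. For small enough $c$, the size is less than $s$ in both cases. This proves (∗), and (2) gives Theorem 6.2.

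*Step 3 for flat programs.* Let $\sigma=cs^{1/4}$, $M=\lceil m\log|R|\rceil+2$ and $\varphi=1/(2M)$. Draw an $M\times M$ array of programs independently from $V$, and fix $x\in U$.

The probability that some row consists entirely of programs that err on $x$ is at most $M\varphi^M\le2^{-M}$. Each row is entirely correct on $x$ with probability at least $1/2$, so the probability that no row is entirely correct is at most $2^{-M}$. Since $2\cdot2^{-M}|U|<1$, some array avoids both events for all $x\in U$.

Consider the decision list that finds the first row whose programs all agree and returns the first program of that row, with default 0. It is correct on $U$.

To write it as a flat program, we need a condition $\mathrm{eq}(p,q)$ expressing that two flat programs agree. If neither contains an `if`, use $p=q$. Otherwise, exchanging $p$ and $q$ if $p$ has no `if`, use

$$\mathrm{eq}(\texttt{if }g\texttt{ then }p_1\texttt{ else }p_2,\;q)=(g\texttt{ and }\mathrm{eq}(p_1,q))\texttt{ or }(\texttt{not }g\texttt{ and }\mathrm{eq}(p_2,q)).$$

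The result contains each condition of $p$ twice, each condition of $q$ twice per leaf of $p$, and one comparison per pair of leaves. So it has $O(|p||q|)$ nodes.

Comparing the first program of each row with the others gives a decision list of size $O(M^2\sigma^2)$. As $V$ is nonempty, $\sigma\ge4$, and so $M=O(\sigma)$. The size is thus $O(\sigma^4)=O(c^4s)$, which is less than $s$ for small enough $c$. This proves (∗). Finally, $\sigma/\varphi=O(\sqrt s)$, so (2) gives Theorem 6.3. ∎

**Proof of Lemma 7.1.** Adding examples never decreases the budget. So for every task $T\supseteq T_0$ for $f$, the set $V$ of Algorithm 1 contains a smallest program for $f$.

Let $\Phi(T)$ be the total weight of all programs consistent with $T$, whatever their size. Then $4^{-s}\le\Phi(T)\le1$. By Lemma 4.2, the programs larger than the budget have total weight at most

$$2^{-B(T)}\le2^{-3s}\le\Phi(T)/4 .$$

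Hence $V$ has weight at least $3\Phi(T)/4$.

Suppose that $p=\mathcal S_{\rm cen}(T)$ does not compute $f$. By the choice of $p$,

$$\sum_xW(x,p(x))\ge\sum_xW(x,f(x)).$$

The terms with $p(x)=f(x)$ cancel. So there is an $x$ with $p(x)\ne f(x)$ and $W(x,p(x))\ge W(x,f(x))$. At this input, $W(x,f(x))$ is at most half the weight of $V$. Adding $(x,f(x))$ therefore reduces $\Phi$ to at most $5/8$ of its value.

Since $(5/8)^3<1/4$, this cannot happen $3s$ times. ∎

**Proof of Theorem 4.6.** Let $c$ be the smaller of the constants in Theorems 6.2 and 6.3, and use $\mathcal S_{\rm cen}$ with $K=3(2/c)^\alpha$. The claimed bounds increase with $s$, so it suffices to consider a target $f$ of size exactly $s$. By Lemma 7.1, we only need a task with budget at least $3s$ and the claimed number of examples.

In two of the cases we pad a task with arbitrary further examples of $f$. If the input space runs out first, the task contains every input, and the solver is correct because its output is consistent.

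- *Nested, $\beta=0$ and $\alpha<2$.* Apply Theorem 6.2 with $k=s^{2/\alpha-1}$, which lies in $[1,s]$. The task has $s^{O(k)}$ examples and $\mathrm{opt}\ge cs^{1/\alpha}$. Its budget is at least $3s$.
- *Nested, all other cases.* Apply Theorem 6.2 with $k=1/4$. The task has $O(s)$ examples and $\mathrm{opt}\ge(c/2)\sqrt s$. Pad it to at least $s^\kappa$ examples. Its budget is at least $3s^{\alpha/2+\beta\kappa}\ge3s$.
- *Flat, $\alpha+4\beta\ge4$.* Apply Theorem 6.3 and pad to at least $s$ examples. The budget is at least $3s^{\alpha/4+\beta}\ge3s$. ∎

**Proof of Corollary 4.7.** The condition $\alpha/(1-\beta)\ge2$ is equivalent to $\alpha+2\beta\ge2$. When it holds, Theorem 4.6 gives $O(s)$ examples. When it fails, Theorem 4.5 gives $s^{1+\Omega(1)}$ examples for $\beta>0$ and $2^{s^{\Omega(1)}}$ examples for $\beta=0$. ∎
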